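# A short proof of the asymptotic normality of integrated kernel estimators of the conditional tail index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes, Guillou and Schorgen (2012) obtained a central limit theorem for conditional tail index estimators built by integrating the logarithm of a kernel quantile estimator. We give a short, self-contained proof of it, for a fixed design, a general kernel, and their second order and rate conditions. Their two integrability requirements on the weight function are read in the uniform sense used in their own proof; counterexamples show that the theorem is false otherwise. The exponential regression theorem behind the original argument is replaced by an averaging identity, and one of the original assumptions is no longer used.

**Keywords:** Conditional tail index; Kernel estimator; Log-spacings; Asymptotic normality.

**AMS Subject Classifications:** 62G32, 62G05, 62E20.

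## 1 Introduction

Many estimators of a positive tail index are weighted sums of log-spacings, starting with those of Hill (1975) and Csörgő *et al.* (1985). Feuerverger and Hall (1999) and Beirlant *et al.* (1999) described these spacings by an exponential regression model, which was justified by Beirlant *et al.* (2002). Covariates were brought into this approach by Gardes and Girard (2008, 2010). Gardes, Guillou and Schorgen (2012), hereafter GGS, then studied weighted integrals of the logarithm of a kernel quantile estimator. Their Theorem 1, on asymptotic normality, is the subject of this paper.

The proof of GGS, the only one we know, rests on two lemmas of Gardes and Girard (2010) and on Theorem 2.1 of Beirlant *et al.* (2002). The latter has an additive remainder which is controlled only through partial sums. Using it requires an additional summation by parts and a dedicated assumption, (B.2). In all, five error terms have to be bounded.

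The present proof uses none of these three results. A rescaled log-spacing is exactly an exponential variable times a local average of the function $\gamma+\Delta$ in Karamata's representation. Since the second order parameter is negative, these averages can be approximated *uniformly in the rank, up to the sample maximum*. One application of the Cauchy–Schwarz inequality then removes the remainder, whatever the weights. The only other error term comes from a two-sided bound that covers the covariate and the smoothing together. The argument also accounts for the randomness of the weights under a general kernel, which GGS do not discuss when they apply Lyapunov's theorem.

Several ingredients come from earlier work, and each is proved again below.

- The combination of the Karamata and Rényi representations appears in Gardes *et al.* (2010, proof of Proposition 1), where it bounds the spacings from below. Boucheron and Thomas (2015, Proposition 2.2) use it for the concentration of Hill's estimator.
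- The argument that the covariate does not disturb the top ranks is from the same proof of Gardes *et al.* (2010).
- The bound on the smoothing error and the rewriting of the integral in terms of spacings are from Lemmas 1 and 3 of GGS.

What is proposed here is the uniform treatment of the remainder and the shorter route that it allows.

The estimators are recalled in Section 2 and the theorem is stated in Section 3. Section 4 treats the uniform kernel. Section 5 shows that the two readings of the assumptions made in Section 3 cannot be dropped. Section 6 contains the proofs.

## 2 The class of conditional tail index estimators

Let $Y_1,\dots,Y_n$ be independent responses observed at non-random points $x_1,\dots,x_n$ of a metric space $(E,d)$. The response at a point $z$ has survival function $\overline F(\cdot,z)$ and upper quantile function
$$q(\alpha,z)=\inf\{y:\overline F(y,z)\le\alpha\}=\alpha^{-\gamma(z)}\ell(1/\alpha,z),$$
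where $\gamma(z)>0$ and $\ell(\cdot,z)$ is slowly varying. The target point $x$ is fixed and omitted from the notation, so that $\gamma=\gamma(x)$ and $q(\alpha)=q(\alpha,x)$.

Let $h_{1,n}$ and $h=h_{2,n}$ be positive non-random bandwidths. Denote by $x_1^*,\dots,x_m^*$ the design points in the closed ball $B(x,h_{1,n})$, and by $Y_1^*,\dots,Y_m^*$ their responses. A non-negative kernel $H$ supported in $[0,1]$ gives them the masses
$$p_j=H\big(d(x,x_j^*)/h_{1,n}\big)\Big/\sum_{l=1}^m H\big(d(x,x_l^*)/h_{1,n}\big).$$
Let $K(v)=\int_v^\infty g(s)\,ds$, where $g$ is a bounded probability density supported in $[-1,1]$, and set
$$\widehat{\overline F}_n(y)=\sum_{j=1}^m p_jK\Big(\frac{y-Y_j^*}{h}\Big),\qquad \widehat q_n(\alpha)=\inf\{y:\widehat{\overline F}_n(y)\le\alpha\}.$$

Let $\tau$ be the permutation such that $Y^*_{\tau(1)}\ge\dots\ge Y^*_{\tau(m)}$, ties being broken by any fixed rule. Put $\beta_0=0$ and $\beta_i=p_{\tau(1)}+\dots+p_{\tau(i)}$. For a non-random integer $k=k_n$ with $1<k<m$, the estimator of GGS is
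$$\widehat\gamma=\int_0^{\beta_k}\Psi(\alpha,\beta_k)\log\widehat q_n(\alpha)\,d\alpha .$$
Here each $\Psi(\cdot,u)$ is a non-null, continuous and integrable function with $\int_0^u\Psi(\alpha,u)\,d\alpha=0$. The associated weights are
$$w_i=\frac1i\int_0^{\beta_i}\Psi(\alpha,\beta_k)\,d\alpha,\qquad i=1,\dots,k.$$
They depend on the data only through $\tau(1),\dots,\tau(k)$, and $w_k=0$.

## 3 Main result

The assumptions on the distribution are those of GGS.

**(A.1)** For $y>1$, $\ell(y,x)=c\exp\int_1^y\Delta(v)\,dv/v$, with $c>0$ and $\Delta(v)\to0$ as $v\to\infty$.

**(A.2)** $|\Delta|$ is non-increasing near infinity.

**(A.3)** $\Delta$ has a constant sign near infinity, and $|\Delta|$ is regularly varying with index $\rho<0$.

The effect of the covariate is measured, for $0<a<1/2$, by
$$\omega_n(a)=\sup\Big\{\Big|\log\frac{q(\alpha,z)}{q(\alpha,z')}\Big|:\ a<\alpha<1-a,\ \ z,z'\in B(x,h_{1,n})\Big\}.$$

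Of their two assumptions on the weights, we keep the first.

**(B.1)** There are fixed non-negative functions $f_1,f_2$ and some $\xi>0$ such that $\int_0^1f_1^2>0$, $\int_0^1f_2^{2+\xi}<\infty$ and
$$f_1(i/k)\le kw_i\le f_2(i/k),\qquad i=1,\dots,k.$$

It suffices that these inequalities hold with probability tending to one. The second assumption, **(B.2)**, requires $k\,|\int_{\beta_{i-1}}^{\beta_i}\Psi(\alpha,\beta_k)d\alpha|\le f_3(i/k)$ for $i\le k$, where $\int_0^1f_3(t)\max(\log(1/t),1)\,dt<\infty$. It is not needed here.

At two points, the proof of GGS uses integrability in a uniform sense which their statement leaves implicit. We adopt the same two readings.

**(R.1)** The integrals in (B.1) are the limits of their Riemann sums over the points $i/k$, $i=1,\dots,k$.

**(R.2)** $\int_0^{\beta_k}|\Psi(\alpha,\beta_k)|\,d\alpha=O_{\mathbb P}(1)$.

GGS use (R.1) through their Lemma 2 i), and (R.2) in their equation (17). Both hold automatically in the setting of Section 4. Without either one the theorem is false, even under (B.2); see Section 5.

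**Theorem 1.** *Assume* (A.1)–(A.3) *and* (B.1), *with the readings* (R.1) *and* (R.2). *Let $k\to\infty$, $m/k\to\infty$ and, for some $\delta>0$,*
$$k^{1/2}\Delta(m/k)\to\lambda\in\mathbb R,\qquad \frac{k^{1/2}h}{q(k/m)}\to0,\qquad k^2\omega_n(m^{-(1+\delta)})\to0 .$$
*Then*
$$T_n:=\sigma_n\big(\widehat\gamma-\gamma-\gamma b_{1,n}-\Delta(m/k)\,b_{2,n}\big)\xrightarrow{d}\mathcal N(0,\gamma^2),$$
*where*
$$\sigma_n=\Big(\sum_{i=1}^kw_i^2\Big)^{-1/2},\qquad b_{1,n}=\sum_{i=1}^kw_i-1,\qquad b_{2,n}=\sum_{i=1}^kw_i\Big(\frac i{k+1}\Big)^{-\rho}.$$

Factoring $W_n=\sum_{i\le k}w_i$ out of $T_n$ gives the result of GGS for the normalized estimator.

**Corollary 1.** *In the setting of Theorem 1,*
$$\sigma_nW_n\Big(\frac{\widehat\gamma}{W_n}-\gamma-\Delta(m/k)\frac{b_{2,n}}{W_n}\Big)\xrightarrow{d}\mathcal N(0,\gamma^2).$$

## 4 A particular case

When $H=\mathbb 1_{[0,1]}$, the levels $\beta_i=i/m$ are not random. GGS then work with the following assumption.

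**(C.1)** There is a non-increasing function $\Phi$ on $(0,1]$, with $\int_0^1\Phi=1$ and $\int_0^1\Phi^{2+\xi}<\infty$ for some $\xi>0$, such that
$$\frac u\beta\int_0^\beta\Psi(\alpha,u)\,d\alpha=\Phi(\beta/u)\qquad\text{for }0<\beta\le u<1 .$$

**Corollary 2.** *Take $H=\mathbb 1_{[0,1]}$ and assume* (A.1)–(A.3) *and* (C.1). *Let $k\to\infty$, $m/k\to\infty$ and, for some $\delta>0$,*
$$k^{1/2}\Delta(m/k)\to\lambda\in\mathbb R,\qquad \frac{k^{1/2}h}{q(k/m)}\to0,\qquad k^{1/2}\omega_n(m^{-(1+\delta)})\to0 .$$
*Then*
$$k^{1/2}\Big(\widehat\gamma-\gamma-\Delta(m/k)\int_0^1\Phi(t)t^{-\rho}dt\Big)\xrightarrow{d}\mathcal N\Big(0,\gamma^2\int_0^1\Phi^2\Big).$$

Compared with Corollary 2 of GGS, the factor $k^2$ in front of $\omega_n$ is lowered to $k^{1/2}$. Their condition (C.2) and their requirement $k^{1/2}\int_0^{1/k}\Phi\to0$ are also omitted. The order $k^{1/2}$ is not claimed as a new idea: as we recall, it appears for a smoothed local Hill estimator in Gardes and Stupfler (2014).

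The corollary covers the functions $\Psi_\theta$ of GGS for $0\le\theta<\infty$. These correspond to $\Phi(t)=(\theta+1)(1-t^\theta)/\theta$, read as $-\log t$ when $\theta=0$.

## 5 Two counterexamples

This section only justifies the readings (R.1) and (R.2). It plays no part in the proof of Theorem 1.

Take $x_i=i/n$, $x=0$, $k=\lfloor n^{1/3}\rfloor$, $h_{1,n}=k^2/n$, $h=1/2$ and $H=\mathbb 1_{[0,1]}$, so that $m=k^2$ and $\beta_k=1/k$. Let $q(\alpha,z)=\alpha^{-1}e^{1-\alpha}$ for every $z$. Then $\gamma=1$, $\Delta(y)=1/y$ and $\omega_n=0$, so (A.1)–(A.3) and the rate conditions of Theorem 1 hold.

The function $\Psi_1(\alpha,u)=2u^{-1}(1-2\alpha/u)$ satisfies (C.1) with $\Phi(t)=2(1-t)$. We modify it at the values $u=1/k$ in two ways:
$$\text{(a)}\quad\Psi(\alpha,1/k)=\Psi_1(\alpha,1/k)+M_k\sin(2\pi m\alpha)\,\mathbb 1_{\{\alpha\le1/m\}},$$
$$\text{(b)}\quad\Psi(\alpha,1/k)=\Psi_1(\alpha,1/k)+\frac{\pi m}2\sin(\pi m\alpha)\,\mathbb 1_{\{\alpha\le2/m\}}.$$

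**Proposition 1.** *In case* (a), *conditions* (B.1), (B.2) *and* (R.1) *hold, but $T_n\to\infty$ in probability for suitable constants $M_k$. In case* (b), *conditions* (B.1) *and* (B.2) *hold with Lebesgue integrals and* (R.2) *holds, but $T_n+1$ converges in distribution to a standard exponential variable.*

## 6 Proofs

Write $\Delta_n=\Delta(m/k)$, $\omega=\omega_n(m^{-(1+\delta)})$ and
$$\mu_i=\gamma+\Delta_n\Big(\frac i{k+1}\Big)^{-\rho},\qquad\text{so that}\qquad T_n=\sigma_n\Big(\widehat\gamma-\sum_{i=1}^kw_i\mu_i\Big).$$
Throughout, $k\to\infty$ and $m/k\to\infty$. The abbreviation w.h.p. means "with probability tending to one".

### 6.1 Preliminary results

We may assume that $Y_j^*=q(U_j,x_j^*)$, with $U_1,\dots,U_m$ independent and uniform on $(0,1)$. Let $V_1<\dots<V_m$ be their order statistics, and define the permutation $\nu$ by $V_i=U_{\nu(i)}$. We use three textbook facts (see Rényi, 1953, for the last two).

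- The permutation $\nu$ is independent of $(V_1,\dots,V_m)$.
- The variables $F_i=i\log(V_{i+1}/V_i)$, $i<m$, are independent standard exponentials.
- $(V_i)_{i\le m}$ has the law of $(S_i/S_{m+1})_{i\le m}$, where the $S_i$ are the partial sums of independent standard exponentials.

The last fact and the strong law of large numbers give
$$\max_{i\le k+1}|mV_i-i|=o_{\mathbb P}(k).\tag{1}$$
With probability at least $1-2m^{-\delta}$, all the $U_j$ lie in $(m^{-(1+\delta)},1-m^{-(1+\delta)})$. Hence, w.h.p.,
$$e^{-\omega}q(V_i)\le Y^*_{\nu(i)}\le e^{\omega}q(V_i),\qquad i=1,\dots,m.\tag{2}$$

The first lemma replaces the exponential regression theorem.

**Lemma 1.** *Under* (A.1)–(A.3),
$$i\log\frac{q(V_i)}{q(V_{i+1})}=(\mu_i+\varepsilon_i)F_i,\quad i=1,\dots,k,\qquad\text{with}\quad\max_{i\le k}|\varepsilon_i|=o_{\mathbb P}(|\Delta_n|).$$

**Proof –** By (A.1),
$$i\log\frac{q(V_i)}{q(V_{i+1})}=i\int_{V_i}^{V_{i+1}}\big(\gamma+\Delta(1/v)\big)\frac{dv}v,\qquad\text{while}\qquad F_i=i\int_{V_i}^{V_{i+1}}\frac{dv}v .$$
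Put $G_n(t)=\Delta(m/(kt))/\Delta_n$ for $t>0$, and $G_n(0)=0$. Then $\varepsilon_i/\Delta_n$ is an average over $v\in[V_i,V_{i+1}]$ of
$$G_n(mv/k)-\big(i/(k+1)\big)^{-\rho}.\tag{3}$$

By (A.2) and (A.3), $G_n$ is non-decreasing on $[0,2]$ for large $n$ and converges pointwise to $t^{-\rho}$. This limit is continuous on $[0,2]$ because $\rho<0$, so monotonicity makes the convergence uniform. By (1), $mv/k-i/(k+1)\to0$ in probability, uniformly in $i\le k$ and $v\in[V_i,V_{i+1}]$. Since $t^{-\rho}$ is uniformly continuous on $[0,2]$, the same is true of (3). ∎

The second lemma removes the covariate and the smoothing.

**Lemma 2.** *If $k^{1/2}\omega\to0$ and $k^{1/2}h/q(k/m)\to0$, then w.h.p. $\widehat q_n>0$ on $(0,\beta_k)$, and*
$$\log\widehat q_n(\alpha)=\log q(V_i)+o_{\mathbb P}(k^{-1/2})$$
*uniformly in $i\le k$ and $\alpha\in[\beta_{i-1},\beta_i)$.*

**Proof –** The function $K$ takes values in $[0,1]$, equals $1$ on $(-\infty,-1]$ and vanishes on $[1,\infty)$. Therefore $\widehat{\overline F}_n(y)\ge\beta_i$ for $y\le Y^*_{\tau(i)}-h$, and $\widehat{\overline F}_n(y)\le\beta_{i-1}$ for $y\ge Y^*_{\tau(i)}+h$. It follows that $|\widehat q_n(\alpha)-Y^*_{\tau(i)}|\le h$ for $\alpha\in[\beta_{i-1},\beta_i)$.

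Sorting preserves coordinatewise inequalities, so (2) remains true with $\tau$ in place of $\nu$. Thus w.h.p., for all $i$ and $\alpha$ as in the statement,
$$\Big|\frac{\widehat q_n(\alpha)}{q(V_i)}-1\Big|\le e^\omega-1+\frac h{q(V_k)} .$$
By (1), w.h.p. $q(V_k)\ge q(2k/m)$, and $q(2k/m)\sim2^{-\gamma}q(k/m)$. The right-hand side is therefore $o_{\mathbb P}(k^{-1/2})$. ∎

### 6.2 Proofs of the main results

**Proof of Theorem 1 –** *Step 1: reduction to a sum of exponentials.* Put $a_i=\sigma_nw_i$, so that $\sum_{i\le k}a_i^2=1$. By (B.1) and (R.1), there is a constant $C>0$ such that w.h.p. $k\sum_iw_i^2\ge1/C$ and $\max_i|kw_i|^{2+\xi}\le Ck$. Hence
$$\sigma_n=O_{\mathbb P}(k^{1/2}),\qquad\max_{i\le k}|a_i|=O_{\mathbb P}\big(k^{1/(2+\xi)-1/2}\big)=o_{\mathbb P}(1).\tag{4}$$

The integral of $\Psi(\cdot,\beta_k)$ over $[\beta_{i-1},\beta_i)$ is $iw_i-(i-1)w_{i-1}$, where $w_0:=0$. Apply Lemma 2 with (R.2), sum by parts using $w_k=0$, and apply Lemma 1:
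$$\begin{aligned}\widehat\gamma&=\sum_{i=1}^k\big(iw_i-(i-1)w_{i-1}\big)\log q(V_i)+o_{\mathbb P}(k^{-1/2})\\&=\sum_{i=1}^kw_i(\mu_i+\varepsilon_i)F_i+o_{\mathbb P}(k^{-1/2}).\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_{i=1}^ka_i\varepsilon_iF_i\Big|\le\max_{i\le k}|\varepsilon_i|\Big(\sum_{i=1}^kF_i^2\Big)^{1/2}=o_{\mathbb P}(k^{1/2}|\Delta_n|)=o_{\mathbb P}(1).$$
Consequently,
$$T_n=\sum_{i=1}^ka_i\mu_i(F_i-1)+o_{\mathbb P}(1).\tag{5}$$

*Step 2: independence of the coefficients.* By Lemma 1, w.h.p. $\mu_i+\varepsilon_i\ge\gamma/2$ for all $i\le k$. Moreover,
$$\mathbb P\big(F_i\le4i\omega/\gamma\text{ for some }i\le k\big)\le4k^2\omega/\gamma\to0.$$
So w.h.p. $q(V_i)>e^{2\omega}q(V_{i+1})$ for all $i\le k$. Then (2) gives $Y^*_{\nu(i)}>Y^*_{\nu(l)}$ whenever $i\le k$ and $l>i$. Hence $\tau(i)=\nu(i)$ for all $i\le k$.

Let $c_i$ be the value of $a_i\mu_i$ computed with $\nu$ in place of $\tau$, and zero if this is undefined. The vector $(c_i)$ is a function of $\nu$, so it is independent of $(F_i)$. It coincides w.h.p. with $(a_i\mu_i)$.

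*Step 3: the limit.* By (4) and $\max_i|\mu_i-\gamma|\to0$, we have $\sum_ic_i^2\to\gamma^2$ and $\max_i|c_i|\to0$ in probability. The characteristic function of $F_1-1$ is $\exp(-s^2/2+O(|s|^3))$ as $s\to0$. Thus, for each real $t$,
$$\mathbb E\Big[\exp\Big(\mathrm it\sum_{j=1}^kc_j(F_j-1)\Big)\,\Big|\,\nu\Big]=\exp\Big(-\frac{t^2}2\sum_{j=1}^kc_j^2+o_{\mathbb P}(1)\Big)\xrightarrow{\mathbb P}e^{-\gamma^2t^2/2}.$$
The left-hand side has modulus at most one, so its expectation has the same limit. Together with (5), this proves the theorem. ∎

**Proof of Corollary 2 –** Here $kw_i=\Phi(i/k)$ and $\Phi\ge\Phi(1)=0$. Every non-negative, non-increasing, integrable function $\varphi$ on $(0,1]$ satisfies
$$0\le\int_0^1\varphi-\frac1k\sum_{i=1}^k\varphi(i/k)\le\int_0^{1/k}\varphi.\tag{6}$$
Hence (B.1) and (R.1) hold with $f_1=f_2=\Phi$, and $k/\sigma_n^2\to\int_0^1\Phi^2$.

By (C.1), $\int_0^tu\Psi(us,u)\,ds=t\Phi(t)$. So the function $s\mapsto u\Psi(us,u)$ on $(0,1)$ does not depend on $u$. Neither does its $L_1$ norm $\int_0^u|\Psi(\alpha,u)|\,d\alpha$, which gives (R.2).

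The weights are not random, so Step 2 can be skipped and we take $c_i=a_i\mu_i$. Steps 1 and 3 use the oscillation only through $k^{1/2}\omega\to0$, and they give $T_n\xrightarrow{d}\mathcal N(0,\gamma^2)$.

It remains to simplify the centring. By (6) and the Cauchy–Schwarz inequality,
$$k^{1/2}|b_{1,n}|\le k^{1/2}\int_0^{1/k}\Phi\le\Big(\int_0^{1/k}\Phi^2\Big)^{1/2}\to0 .$$
Finally, $b_{2,n}\to\int_0^1\Phi(t)t^{-\rho}dt$ by dominated convergence, since $\Phi(\lceil kt\rceil/k)$ is at most $\Phi(t)$ and tends to it almost everywhere. ∎

**Proof of Proposition 1 –** For $\Psi_1$, conditions (B.1) and (B.2) hold with $f_1(t)=2(1-t)$ and $f_2=f_3=2$. Theorem 1 applies to it, with $\sigma_n\to\infty$. Both perturbations are continuous and have integral zero over $(0,1/k)$.

In case (a), the weights are unchanged. The estimator increases by $M_kI_k$, where
$$I_k=\int_0^{1/(2m)}\sin(2\pi m\alpha)\log\frac{\widehat q_n(\alpha)}{\widehat q_n(\alpha+1/(2m))}\,d\alpha .$$
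We have $\widehat q_n\ge1/2$, and $\widehat q_n$ is strictly decreasing because $\widehat{\overline F}_n$ is continuous. So $I_k>0$ almost surely, and its law depends only on $k$. Choose $M_k$ such that $\mathbb P(M_kI_k\ge1)\to1$. Then $T_n\to\infty$ in probability.

In case (b), $w_1$ increases by one and the other weights are unchanged, so that now $\sigma_n\to1$. The integral in (R.2) increases by at most $2$. Conditions (B.1) and (B.2) hold once $f_2$ and $f_3$ are redefined as $2+2/t$ at rational $t$, which does not alter their Lebesgue integrals. By Lemmas 1 and 2, the estimator increases by $F_1+o_{\mathbb P}(1)$, while its centring increases by $\mu_1\to1$. Hence $T_n=F_1-1+o_{\mathbb P}(1)$. ∎
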